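# Purifying Random Differential Privacy with Mass-Preserving Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random differential privacy (Hall et al., 2012) protects only likely pairs of neighbouring databases, in the hope of more accurate releases. We determine what this relaxation gains when the data distribution is known or privately learnable. On $n$ i.i.d. records from a known distribution, every $(\epsilon,\delta,\gamma)$-randomly private mechanism is within expected total variation $2n(\delta+\gamma)$ of a mechanism that is $4\epsilon$-differentially private in the pure, worst-case sense. No extra records are used, the bound is independent of the sizes of the domain and response set, and the factor $n$ is necessary. Consequences include a privacy tester and a max-information bound with the exact failure threshold. The relaxation does save computation: some black-box releases take one evaluation under random privacy and $\exp(n^{\Omega(1)})$ evaluations under pure privacy.

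## 1. Introduction

Differential privacy (Dwork et al., 2006) limits what a released model can reveal about any one training record. Its pure form constrains every pair of neighbouring databases and every response, however improbable. Two relaxations excuse the improbable cases. Approximate privacy excuses a $\delta$ share of the responses, and random differential privacy (Hall et al., 2012) also excuses a $\gamma$ share of the database pairs. Blanc et al. (2025) ask whether average-case relaxations really permit more than differential privacy does. They show that, up to polynomial factors in sample size, the answer is no for notions satisfying four axioms, among them strong composition. However, they list random differential privacy among the notions that compose only linearly, so their theorem leaves its power open.

We settle this question for data whose distribution is known, or can be learned privately to within a bounded likelihood ratio on all but rare records. Once $\delta+\gamma\ll1/n$, the relaxation gains no accuracy beyond a constant factor in the privacy parameters. A purely private mechanism can reproduce the whole response distribution on the same database. Computing that mechanism, on the other hand, can take exponentially more work.

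**Contributions.** We give: i) a conversion, PURIFY, from random or approximate privacy to pure privacy, with loss of optimal order $n(\delta+\gamma)$; ii) an extension to unknown distributions from privately learnable families; iii) a privacy tester whose cost is independent of the response set, and a max-information bound that is valid down to failure probability exactly $n\delta$; and iv) a lower bound showing that no black-box conversion is efficient, even when accuracy is required only on random data.

**Related Work.** Existing general conversions from approximate to pure privacy randomise the response. They need $\delta$ to be below the reciprocal of the number of responses, or exponentially small in the response dimension (Lin et al., 2025). For accuracy on every database, some such condition is unavoidable (Hardt & Talwar, 2010; De, 2012). Inverse-polynomial $\delta$ was known to suffice in the local model, where each record is randomised separately (Bun et al., 2018; Feldman et al., 2021). We obtain this for arbitrary central mechanisms. The equivalences of Bun et al. (2023) and Blanc et al. (2025) allow arbitrary families of distributions. In exchange they enlarge the sample polynomially, deliver approximate privacy, and preserve only accuracy relative to the population.

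Repairing a function one coordinate at a time is a method from property testing (Goldreich et al., 2000), applied to the Lipschitz property by Jha & Raskhodnikova (2013). Closest to us, Dixit et al. (2013) test privacy under product distributions by running a Lipschitz tester for each possible response. Our repair conserves probability mass, so its cost can be summed over any number of responses. Its key contraction property follows by an argument of Crandall & Tartar (1980).

Dwork et al. (2015) bound the max-information of pure mechanisms. For approximate privacy on product data, Rogers et al. (2016) obtain a bound whose failure probability contains a term $O(n\sqrt{\delta/\epsilon})$. Lampert et al. (2026) give further bounds for private learners, and show that no finite bound holds in general at failure probability below $n\delta$. A loss of order $n\delta$ also appears in the auditing bounds of Steinke et al. (2023). Our bound reaches $n\delta$ exactly and also covers random privacy.

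Linder et al. (2025) prove query lower bounds for private black-box evaluation, with accuracy required on every database. We use their idea of joining two well-behaved functions along a hidden direction. Our hard functions are random fields, which lets the bound hold at typical databases.

## 2. Background

A *database* is an element of $\mathcal D^n$, and two databases are *neighbours* if they differ in at most one record. A *mechanism* $M$ gives response $y\in\mathcal R$ on database $D$ with probability $M(y|D)$. We take $\mathcal D$ and $\mathcal R$ finite, and no bound will depend on their sizes. Continuous responses may be rounded arbitrarily finely, which preserves privacy. Logarithms are natural, and $s_+=\max\{s,0\}$. For distributions $\mu,\nu$ let

$$h_\epsilon(\mu,\nu)=\sum_y\big(\mu(y)-e^\epsilon\nu(y)\big)_+ ,$$

so that $h_0$ is the total variation distance $\mathrm{TV}$.

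**Definition 1.** Mechanism $M$ is *$(\epsilon,\delta)$-differentially private* (DP) if $h_\epsilon(M(D),M(D'))\le\delta$ for all neighbours $D,D'$. When $\delta=0$ it is *pure*, or $\epsilon$-DP.

A *random pair* under a distribution $P$ on $\mathcal D$ consists of $D\sim P^n$ and the database $D'$ obtained by redrawing a uniformly chosen record from $P$. Hall et al. (2012) redraw the last record, which is equivalent for mechanisms that ignore record order.

**Definition 2.** Mechanism $M$ is *$(\epsilon,\delta,\gamma)$-randomly differentially private* (RDP) under $P$ if a random pair satisfies $h_\epsilon(M(D),M(D'))\le\delta$ with probability at least $1-\gamma$.

We use this property only through the *mean excess*

$$\bar\delta_\epsilon=\mathbb E\,h_\epsilon(M(D),M(D'))\le\delta+\gamma .$$

Every $(\epsilon,\delta)$-DP mechanism is covered, with $\gamma=0$.

**Example 3.** Suppose that $f:\mathcal D^n\to\mathbb R^d$ satisfies $\|f(D)-f(D')\|_2\le1$ on all but a $\gamma$ share of random pairs. Noise calibrated to such a high-probability sensitivity yields RDP (Hall et al., 2012; Rubinstein & Aldà, 2017). For $\epsilon<1$, Gaussian noise of size $O(\sqrt{\log(1/\delta)}/\epsilon)$ per coordinate suffices. Under pure privacy, the worst-case error per coordinate can be $\Omega(\sqrt d/\epsilon)$, even for sums of unit vectors (Hardt & Talwar, 2010).

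## 3. Problem Statement

We are given a mechanism $M$ that is RDP under every member of a family $\mathcal P$. We seek one pure mechanism $M'$, on the same number of records, for which

$$\mathrm{dist}_P(M,M')=\mathbb E_{D\sim P^n}\,\mathrm{TV}\big(M(D),M'(D)\big)$$

is small for every $P\in\mathcal P$. The privacy of $M'$ must hold on all databases, however they arose.

**Remark 4.** Replacing $M$ by $M'$ changes the expectation of any loss $\ell(D,y)\in[0,1]$ by at most $\mathrm{dist}_P(M,M')$. The loss may depend on the database, so the problem is substantial even for a single known $P$. In Example 3 the release can track $f(D)$ much more closely than its sampling fluctuations, and running $M$ on synthetic data would fail. The same example shows that closeness on every database is impossible in general.

## 4. Mass-Preserving Clipping

Fix $P$ and a level $a\ge0$. We begin with functions of one record, taking expectations under $P$.

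**Definition 5.** For $u:\mathcal D\to[0,\infty)$, let $c(u)$ be the least $c\ge0$ such that $\mathbb E(c-u)_+\ge\mathbb E(u-e^{2a}c)_+$. The *clipping* of $u$ is

$$\mathsf Cu=\min\big\{\max\{u,c(u)\},\ e^{2a}c(u)\big\}.$$

Thus the mass removed from large values is spent on raising small ones.

**Lemma 6.** *For all $u,v:\mathcal D\to[0,\infty)$:*

1. *$\mathsf Cu(x)\le e^{2a}\,\mathsf Cu(x')$ for all $x,x'$, and $\mathbb E\,\mathsf Cu=\mathbb Eu$.*
2. *$\mathsf C(su)=s\,\mathsf Cu$ for $s>0$, and $u\le v$ implies $\mathsf Cu\le\mathsf Cv$.*
3. *$\mathbb E(\mathsf Cu-\mathsf Cv)_+\le\mathbb E(u-v)_+$.*
4. *$\mathbb E(u-\mathsf Cu)_+\le\mathbb E\big(u(X)-e^au(X')\big)_+$ for independent $X,X'\sim P$.*

*Proof.* The function $g_u(c)=\mathbb E(c-u)_+-\mathbb E(u-e^{2a}c)_+$ is continuous and nondecreasing, is nonpositive at zero, and tends to infinity. So $c=c(u)$ exists and $g_u(c)=0$. The ratio bound in (1) is immediate, and conservation of the mean follows from

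$$\mathsf Cu-u=(c-u)_+-(u-e^{2a}c)_+ .$$

For (2), note first that $c(su)=s\,c(u)$. If $u\le v$ then $g_u\ge g_v$, so $c(u)\le c(v)$. The expression defining $\mathsf Cu$ is nondecreasing in both $u$ and $c$.

For (3), put $z=\max\{u,v\}$. By (2), $(\mathsf Cu-\mathsf Cv)_+\le\mathsf Cz-\mathsf Cv$. By (1), the right side has mean $\mathbb E(z-v)=\mathbb E(u-v)_+$.

For (4), let $m=\mathbb Eu$. The left side equals both $\mathbb E(u-e^{2a}c)_+$ and $\mathbb E(c-u)_+$. If $c\ge e^{-a}m$, the first expression is at most $\mathbb E(u-e^am)_+$. Otherwise the second is at most $\mathbb E(m-e^au)_+$. By Jensen's inequality, each of these is at most the right side of (4). ∎

For $u:\mathcal D^n\to[0,\infty)$, let $\mathsf C_iu$ be the result of clipping $u$ as a function of record $i$, separately for each value of the other records. Measure violations on a random pair by

$$V_a(u)=\mathbb E\big(u(D)-e^au(D')\big)_+ .$$

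Clipping along one record never increases the total violation along another, so a single sweep repairs the function.

**Lemma 7.** *The function $w=\mathsf C_n\cdots\mathsf C_1u$ satisfies $w(D)\le e^{2a}w(D')$ for all neighbours. Moreover, under $P^n$,*

$$\mathbb Ew=\mathbb Eu,\qquad \mathbb E(u-w)_+=\mathbb E(w-u)_+\le nV_a(u).$$

*Proof.* Let $V^j$ denote $V_a$ conditioned on record $j$ being the one redrawn, so that $\sum_jV^j=nV_a$. Take $i\ne j$ and any nonnegative function on $\mathcal D^n$. Fix all records except $i$ and $j$. Two values of record $j$ then give two functions $v,v'$ of record $i$.

By Lemma 6(2), $v\le e^{2a}v'$ implies $\mathsf Cv\le e^{2a}\mathsf Cv'$. So the ratio bound along record $j$, established by $\mathsf C_j$, survives all later steps. By Lemma 6(2) and (3),

$$\mathbb E(\mathsf Cv-e^a\mathsf Cv')_+=\mathbb E\big(\mathsf Cv-\mathsf C(e^av')\big)_+\le\mathbb E(v-e^av')_+ .$$

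Averaging over the fixed values shows that $\mathsf C_i$ does not increase $V^j$.

Write $u_0=u$ and $u_j=\mathsf C_ju_{j-1}$. Lemma 6(4) now gives $\mathbb E(u_{j-1}-u_j)_+\le V^j(u_{j-1})\le V^j(u)$. Summing over $j$ bounds $\mathbb E(u-w)_+$. Every step preserves the mean, which gives both equalities. ∎

## 5. The Purifier

Algorithm 1 repairs the likelihood of each response and then normalises. The optional weight $q$ specifies where closeness to $M$ matters. For a known distribution we take $q\equiv1$.

> **Algorithm 1** PURIFY
>
> **Input:** mechanism $M$, distribution $P$, level $a$, weight $q:\mathcal D^n\to[0,\infty)$ with $\mathbb E_{P^n}q=1$
>
> 1. For each $y\in\mathcal R$, set $u_y(D)=q(D)M(y|D)$ and $w_y=\mathsf C_n\cdots\mathsf C_1u_y$.
> 2. Set $Z=\sum_yw_y$.
> 3. **Return** the mechanism $M'(y|D)=w_y(D)/Z(D)$.

When the distribution is unknown, Algorithm 2 first estimates it from the same database. It then responds with the mechanism $M^\star_{\hat P}$ of Proposition 10 below, which matches the guarantee of PURIFY for all weights at once.

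> **Algorithm 2** LEARN-AND-PURIFY
>
> **Input:** database $D$, mechanism $M$, level $a$, pure mechanism $L$ whose responses are fully supported distributions on $\mathcal D$
>
> 1. Draw $\hat P\sim L(D)$.
> 2. **Respond** with a draw from $M^\star_{\hat P}(D)$.

### 5.1. Practicalities

**Misspecification.** The privacy of the resulting mechanism depends neither on $P$ being correct nor on $M$ being RDP. These assumptions affect only its distance from $M$.

**Cost.** PURIFY reads the whole table of $M$, so its role is to establish what pure privacy can achieve. Theorem 18 rules out an efficient black-box version.

**Using $M$ unchanged.** Corollaries 14 and 15 concern the original mechanism. The repair appears only in their proofs.

## 6. Analysis

For $q\ge0$ define

$$\mathcal E_a(q)=\sum_yV_a\big(q\cdot M(y|\cdot)\big).$$

This function is continuous, convex and positively homogeneous in $q$, and $\mathcal E_\epsilon(1)=\bar\delta_\epsilon$.

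**Theorem 8.** *The mechanism $M'$ returned by Algorithm 1 is $4a$-DP, and*

$$\mathbb E_{D\sim P^n}\big[q(D)\,\mathrm{TV}(M(D),M'(D))\big]\le2n\,\mathcal E_a(q).\tag{1}$$

*In particular, if $M$ is $(\epsilon,\delta,\gamma)$-RDP under $P$, then some $4\epsilon$-DP mechanism $M'$ satisfies*

$$\mathrm{dist}_P(M,M')\le2n\bar\delta_\epsilon\le2n(\delta+\gamma).$$

*Proof.* By Lemma 7, each $w_y$ changes by a factor of at most $e^{2a}$ between neighbours, and hence so does $Z$. Since $\mathbb EZ=\mathbb Eq=1$, the function $Z$ is positive somewhere and therefore everywhere. So $M'$ is well defined, and $w_y/Z$ changes by a factor of at most $e^{4a}$.

At each database, using $q=\sum_yu_y$,

$$\begin{aligned}
q\cdot\mathrm{TV}(M,M')&=\sum_y\Big(u_y-\frac{q\,w_y}{Z}\Big)_+\\
&\le\sum_y(u_y-w_y)_++\sum_y\frac{w_y}{Z}(Z-q)_+\\
&\le\sum_y(u_y-w_y)_++\sum_y(w_y-u_y)_+ .
\end{aligned}$$

By Lemma 7, each of the last two sums has mean at most $n\mathcal E_a(q)$. This proves (1). The final claim is the case $q\equiv1$, $a=\epsilon$. ∎

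**Example 9.** Take $\delta=\gamma=n^{-2}$ in Example 3. On data from $P$, a pure mechanism reproduces the Gaussian release up to distance $4/n$. Its typical error per coordinate is $O(\sqrt{\log n}/\epsilon)$, in every dimension $d$.

**Unknown Distributions.** The mechanism in Theorem 8 depends on the weight. This dependence can be removed.

**Proposition 10.** *For every $M$, $a$ and fully supported $P$, there is a single $4a$-DP mechanism $M^\star_P$ that satisfies (1) for all $q\ge0$.*

*Proof.* The $4a$-DP mechanisms form a compact convex set, as do the weights of mean one. The left side of (1) minus its right side is continuous, convex in $M'$ and concave in $q$. By Theorem 8, its minimum over $M'$ is nonpositive for each $q$. The minimax theorem gives one $M'$ that works for all weights of mean one. Homogeneity extends this to all $q\ge0$. ∎

Call $P$ and $\hat P$ *$(\kappa,\eta)$-close* if $h_\kappa(P,\hat P)\le\eta$ and $h_\kappa(\hat P,P)\le\eta$. This condition concerns one record. It allows $P^n$ and $\hat P^n$ to be almost mutually singular. The following is proved in Appendix A.

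**Theorem 11.** *Let $M$ be $(\epsilon,\delta,\gamma)$-RDP under every $P\in\mathcal P$, and let $L$ be $\epsilon_0$-DP. Suppose that for each $P\in\mathcal P$ and $D\sim P^n$, the estimate $L(D)$ is $(\kappa,\eta)$-close to $P$ with probability at least $1-\beta$. Then Algorithm 2 with $a=\epsilon+\epsilon_0+2\kappa$ is a $(4\epsilon+5\epsilon_0+8\kappa)$-DP mechanism $M'$, and for every $P\in\mathcal P$,*

$$\mathrm{dist}_P(M,M')\le\beta+2n\big(e^\kappa(\delta+\gamma)+2e^{\epsilon_0}\eta\big).$$

A public estimate of the distribution is the case of constant $L$, with $\epsilon_0=\beta=0$.

**Example 12.** Let $\mathcal P$ consist of the product distributions on $\{0,1\}^p$ with mean $\theta\in[1/4,3/4]^p$, and let $\epsilon\le1$. Add Laplace noise of scale $p/(\epsilon n)$ to the empirical mean, then round to a fine grid in this cube. The resulting $\hat\theta$ is $\epsilon$-DP, and $r=\|\hat\theta-\theta\|_2$ has $\mathbb Er^2=O(p/n+p^3/(\epsilon n)^2)$.

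In either direction, the log-likelihood ratio of a fresh record has mean at most $6r^2$. It is a sum of independent terms bounded by $4|\hat\theta_j-\theta_j|$, so Hoeffding's inequality gives $(6r^2+8r\sqrt{\log n},\,n^{-2})$-closeness. Once $n$ exceeds a constant multiple of $p^{3/2}\epsilon^{-2}\log n$, we may therefore take $\kappa=\epsilon$ and $\beta=0.01$. Every $(\epsilon,\delta,\gamma)$-RDP mechanism for this family is then within $0.01+O(n(\delta+\gamma)+1/n)$ of a single $17\epsilon$-DP mechanism.

**Remark 13.** Some form of private learnability is needed. Suppose that the members of a finite family can be identified non-privately with error probability $\beta$. The identifier is then $(0,0,2\beta)$-RDP, and any purification of it is a pure learner for the family.

**Testing.** Suppose that we can run $M$ and evaluate $M(y|D)$. A *trial* draws a random pair and a response $y\sim M(D)$. It fails if $M(y|D)>e^\epsilon M(y|D')$.

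**Corollary 14.** *An $\epsilon$-DP mechanism passes every trial. If $M$ has distance greater than $\alpha$ from every $4\epsilon$-DP mechanism, then one of $\lceil(2n/\alpha)\log(1/\beta)\rceil$ independent trials fails with probability at least $1-\beta$.*

*Proof.* The first claim is the definition of pure privacy. For the second, a trial fails with probability at least $\bar\delta_\epsilon$, which exceeds $\alpha/(2n)$ by Theorem 8. ∎

**Generalisation.** Let $J$ be the joint law of $D\sim P^n$ and $Y\sim M(D)$, and let $\pi$ be the law of $Y$. The *max-information* $I_\infty^\beta$ is at most $k$ if $J(E)\le e^k(P^n\times\pi)(E)+\beta$ for all events $E$ (Dwork et al., 2015). Such a bound transfers guarantees for a fixed hypothesis to one selected using the data. Appendix B proves the following.

**Corollary 15.** *If $M$ is $(\epsilon,\delta,\gamma)$-RDP under $P$, then $I_\infty^{n(\delta+\gamma)}\le2\epsilon n$, and for every $\beta\in(0,1)$,*

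$$I_\infty^{\,n(\delta+\gamma)+\beta}\le2\epsilon^2n+\epsilon\sqrt{2n\log(1/\beta)} .$$

For $\gamma=0$ this is informative for all $\delta<1/n$, whereas the bound of Rogers et al. (2016) needs $\delta=O(\epsilon/n^2)$. The term $n\delta$ cannot be reduced, since at any smaller failure probability the max-information of $(0,\delta)$-DP mechanisms is unbounded (Lampert et al., 2026, Theorem 10).

## 7. Lower Bounds

We first show that the parameters of Section 6 have the right order, and then turn to computation.

### 7.1. Statistical Limits

Appendix C proves the next two results. The first shows that the factor $n$ in Theorem 8 is necessary, and that purification can fail entirely when $\delta$ or $\gamma$ is much larger than $1/n$.

**Proposition 16.** *For every $n$, $\epsilon'\ge0$ and $s,\zeta\in(0,1)$, there are a distribution and a $(0,0,s)$-RDP mechanism at distance at least $1-e^{-ns/2}-\zeta$ from every $\epsilon'$-DP mechanism. The same holds with a $(0,s)$-DP mechanism.*

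The second shows that the privacy parameter in Theorem 11 must grow linearly with $\kappa$.

**Proposition 17.** *Let $\kappa\in(0,1]$ and let $\kappa^2n$ exceed a sufficiently large constant. There are a family of distributions, all $(\kappa,0)$-close to uniform, and a mechanism $M$ that is $(0,0,4e^{-\kappa^2n/64})$-RDP under each, with the following property. Any $\epsilon'$-DP mechanism within distance $1/4$ of $M$ under every member has $\epsilon'\ge\kappa/100$.*

### 7.2. Computational Limits

Let $P$ be uniform on a domain of size $2^n$, and put $\gamma_0=e^{-(\log n)^2/5}$. Call $f:\mathcal D^n\to\mathbb Z^d$ *steady* if $\|f(D)-f(D')\|_\infty\le\log n$ on all but a $\gamma_0$ share of random pairs.

A *wrapper* $W^f(D)$ may evaluate $f$ adaptively on any databases, and responds in $\mathbb R^d$. Call it *accurate* if, for every steady $f$,

$$\Pr_{D\sim P^n,\,W}\big(\|W^f(D)-f(D)\|_\infty\le n^{1/8}\big)\ge2/3 .$$

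Let $d\le n^{1/10}$ and let $n$ be large. Adding Laplace noise of scale $4d\log n$ to $f(D)$ takes one evaluation and is $(1/4,0,\gamma_0)$-RDP. Its error is at most $4d\log^2n$ with probability $1-o(1)$. After rounding, Theorem 8 turns this into an accurate $1$-DP wrapper that reads all of $f$. The next result shows that a great many evaluations are unavoidable.

**Theorem 18.** *Let $n$ be sufficiently large. Let $d\le n^{1/10}$ and $t\le n^{1/5}$ be positive integers such that*

$$e^{\epsilon't}\big(n^{-d/8}+t\delta'\big)\le1/2 .\tag{2}$$

*Every accurate wrapper that is $(\epsilon',\delta')$-DP for all steady $f$ makes more than $n^{t/5}$ evaluations in the worst case.*

For pure $1$-DP, the choice $d=t=\lfloor n^{1/10}\rfloor$ gives $\exp(n^{\Omega(1)})$ evaluations. For scalar $f$ and $(1,1/n)$-DP, the choice $t=\lfloor(\log n)/9\rfloor$ gives $n^{\Omega(\log n)}$.

*Proof.* Suppose that $W$ makes at most $N\le n^{t/5}$ evaluations. We may assume that they are distinct, and that $W$ stops after $N$ of them on any function. We construct a steady function that looks typical from each of two nearby databases, but whose values there are almost unrelated. All $o(1)$ terms are uniform in the parameters.

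*Construction.* Put $\sigma=n^{1/4}$ and $\rho=e^{-1/\sigma^2}$, and let $H$ denote Hamming distance. Let $G:\mathcal D^n\to\mathbb R^d$ be a centred Gaussian field whose coordinates are independent, each with covariance $\sigma^2\rho^{H(z,z')}$. This kernel is positive semidefinite because it is a multiple of a tensor power of the kernel $\rho+(1-\rho)\mathbf 1[x=x']$.

Independently, draw $D\sim P^n$ and a uniform set $T$ of $t$ indices. Obtain $\tilde D$ from $D$ by redrawing the records in $T$. Also draw, independently, $\xi\sim\mathcal N(0,\sigma^2I_d)$ and a uniform $U_z\in[0,1]^d$ for each database $z$. Set

$$\tilde G(z)=G(z)+\rho^{H(z,\tilde D)}\big(\xi-G(\tilde D)\big),$$

$$f(z)=\lfloor G(z)+U_z\rfloor,\qquad\tilde f(z)=\lfloor\tilde G(z)+U_z\rfloor .$$

Given $(D,T,\tilde D)$, the residual field $G-\rho^{H(\cdot,\tilde D)}G(\tilde D)$ is independent of $G(\tilde D)$, so $\tilde G$ has the law of $G$. Hence $\tilde f$ has the law of $f$ and is independent of $(D,T,\tilde D)$.

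Let $A=\{z:z_i=\tilde D_i\text{ for some }i\in T\}$. Define $F=\tilde f$ on $A$ and $F=f$ elsewhere. Let $B$ be the $\ell_\infty$ ball of radius $n^{1/8}+1$ about $\xi$.

*Steadiness.* Between neighbours, each coordinate of $G$ changes by a centred Gaussian of variance at most $2\sigma^2(1-\rho)\le2$. The expected share of pairs on which $f$ changes by more than $\log n$ is therefore at most $2d\,e^{-(\log n-2)^2/4}=o(\gamma_0)$. By Markov's inequality, this share is at most $\gamma_0/2$ with probability $1-o(1)$. Passing from $f$ to $F$ adds at most $2P^n(A)\le2t2^{-n}$. So $\tilde f$ and $F$ are both steady with probability $1-o(1)$.

*The run at $D$.* The run $W^f(D)$ is independent of $T$, of the redrawn records and of $\xi$. It evaluates a point of $A$ with probability at most $Nt2^{-n}$, and otherwise it coincides with $W^F(D)$. Each coordinate of $\xi$ has density at most $1/(\sigma\sqrt{2\pi})$, so any fixed response lies in $B$ with probability at most $n^{-d/8}$. Thus

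$$\Pr\big(W^F(D)\in B\big)\le n^{-d/8}+Nt2^{-n}.\tag{3}$$

*The run at $\tilde D$.* Since $\|\tilde f(\tilde D)-\xi\|_\infty\le1$, accuracy gives $\Pr(W^{\tilde f}(\tilde D)\in B)\ge2/3-o(1)$. This run coincides with $W^F(\tilde D)$ unless it evaluates some $z\notin A$ with $f(z)\ne\tilde f(z)$. There are two cases.

Suppose that $H(z,\tilde D)\le n^{3/4}$. For $z\notin A$, the set $T$ must lie among the indices where $z$ and $\tilde D$ differ. Since $T$ is independent of $(\tilde f,\tilde D)$, the run makes such an evaluation with probability at most $Nn^{-t/4}=o(1)$.

Suppose instead that $H(z,\tilde D)>n^{3/4}$. Condition on everything except the variables $U$. When $z$ is first evaluated, $U_z$ is still uniform, so $f(z)\ne\tilde f(z)$ with probability at most

$$\|G(z)-\tilde G(z)\|_1\le e^{-n^{1/4}}\|\xi-G(\tilde D)\|_1 .$$

Summing over evaluations and averaging gives at most $2Nd\sigma e^{-n^{1/4}}=o(1)$. Consequently

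$$\Pr\big(W^F(\tilde D)\in B\big)\ge2/3-o(1).\tag{4}$$

*Privacy.* The databases $D$ and $\tilde D$ differ in at most $t$ records. Condition on the construction, apply differential privacy $t$ times whenever $F$ is steady, and average. With (3) and (4) this gives

$$2/3-o(1)\le e^{\epsilon't}\big(n^{-d/8}+Nt2^{-n}+t\delta'\big).$$

By (2), $e^{\epsilon't}\le n^{d/8}$, so $e^{\epsilon't}Nt2^{-n}=o(1)$. The right side is then at most $1/2+o(1)$, a contradiction. ∎

## 8. Conclusion

For a known or privately learnable data distribution, random, approximate and pure differential privacy permit essentially the same releases once $\delta+\gamma\ll1/n$. Above this threshold the equivalence fails. Below it, the advantage of random privacy is computational, and for black-box functions that advantage can be exponential.

We have not determined the best constant that can replace $4$ in Theorem 8. It also remains open which structured mechanisms, such as noisy gradient descent, can be purified efficiently.

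## References

Blanc, G., Pires, W., and Pitassi, T. Differential privacy from axioms. arXiv:2511.21876, 2025.

Bun, M., Nelson, J., and Stemmer, U. Heavy hitters and the structure of local privacy. In *PODS*, 2018.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, 2023.

Crandall, M. G. and Tartar, L. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78(3):385–390, 1980.

De, A. Lower bounds in differential privacy. In *TCC*, 2012.

Dixit, K., Jha, M., Raskhodnikova, S., and Thakurta, A. Testing the Lipschitz property over product distributions with applications to data privacy. In *TCC*, 2013.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

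Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

Feldman, V., McMillan, A., and Talwar, K. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS*, 2021.

Goldreich, O., Goldwasser, S., Lehman, E., Ron, D., and Samorodnitsky, A. Testing monotonicity. *Combinatorica*, 20(3):301–337, 2000.

Hall, R., Rinaldo, A., and Wasserman, L. Random differential privacy. *Journal of Privacy and Confidentiality*, 4(2):43–59, 2012.

Hardt, M. and Talwar, K. On the geometry of differential privacy. In *STOC*, 2010.

Jha, M. and Raskhodnikova, S. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing*, 42(2):700–731, 2013.

Lampert, C. H., Cairney-Leeming, M., and Zakerinia, H. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.

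Lin, Y., Wang, E., Ma, Y.-A., and Wang, Y.-X. Purifying approximate differential privacy with randomized post-processing. arXiv preprint, 2025.

Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. Privately evaluating untrusted black-box functions. In *STOC*, 2025.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

Rogers, R., Roth, A., Smith, A., and Thakkar, O. Max-information, differential privacy, and post-selection hypothesis testing. In *FOCS*, 2016.

Rubinstein, B. I. P. and Aldà, F. Pain-free random differential privacy with sensitivity sampling. In *ICML*, 2017.

Steinke, T., Nasr, M., and Jagielski, M. Privacy auditing with one (1) training run. In *NeurIPS*, 2023.

## A. Proof of Theorem 11

Each product $L(\hat P|D)\,M^\star_{\hat P}(y|D)$ changes by a factor of at most $e^{\epsilon_0+4a}$ between neighbours. Summing over $\hat P$ proves privacy.

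Fix $P\in\mathcal P$, and call $\hat P$ *good* if it is $(\kappa,\eta)$-close to $P$. Define

$$q_{\hat P}(D)=L(\hat P|D)\,P^n(D)/\hat P^n(D).$$

Convexity of total variation and Proposition 10 give

$$\mathrm{dist}_P(M,M')\le\beta+2n\sum_{\hat P\text{ good}}\mathcal E_a(q_{\hat P}),\tag{5}$$

where each term is computed under its own reference distribution $\hat P$.

Fix an index $i$ and the other $n-1$ records. Write $D_x$ for the database with record $i$ equal to $x$, and abbreviate $L_x=L(\hat P|D_x)$ and $M_x=M(\cdot|D_x)$. Expanding the definition, $\mathcal E_a(q_{\hat P})$ is the average, over uniform $i$ and other records drawn from $P^{n-1}$, of

$$\sum_{x,x',y}\Big(P(x)\hat P(x')L_xM_x(y)-e^a\hat P(x)P(x')L_{x'}M_{x'}(y)\Big)_+ .\tag{6}$$

Put

$$S(x,x')=\min\{P(x),e^\kappa\hat P(x)\}\cdot\min\{\hat P(x'),e^\kappa P(x')\}.$$

Then $S(x,x')$ is at most each of $P(x)\hat P(x')$, $e^{2\kappa}\hat P(x)P(x')$ and $e^\kappa P(x)P(x')$. For good $\hat P$, its total mass is at least $1-2\eta$. Using the first two bounds and $L_x\le e^{\epsilon_0}L_{x'}$, expression (6) is at most

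$$\sum_{x,x'}L_x\big(P(x)\hat P(x')-S(x,x')\big)+\sum_{x,x'}L_x\,S(x,x')\,h_\epsilon(M_x,M_{x'}).$$

For any fixed record $x_0$, this in turn is at most

$$2\eta e^{\epsilon_0}L_{x_0}+e^\kappa\sum_{x,x'}L_x\,P(x)P(x')\,h_\epsilon(M_x,M_{x'}).$$

For each $x$, the values $L_x$ sum to at most one over $\hat P$. Summing over good $\hat P$ and then averaging bounds the sum in (5) by $2\eta e^{\epsilon_0}+e^\kappa(\delta+\gamma)$. ∎

## B. Proof of Corollary 15

Run Algorithm 1 with $q\equiv1$ and $a=\epsilon$, and define $J'(D,y)=P^n(D)w_y(D)$. By Lemma 7, $\mathbb Ew_y=\pi(y)$, and every event satisfies $J(E)\le J'(E)+n(\delta+\gamma)$. Since $w_y\le e^{2\epsilon n}\pi(y)$, the first claim follows. It also covers the case $\epsilon=0$.

For $\epsilon>0$ we apply to $J'$ the bounded-differences argument of Dwork et al. (2015). Fix $y$ with $\pi(y)>0$ and let $\phi=\log(w_y/\pi(y))$. Under $P^n$ we have $\mathbb Ee^\phi=1$, so $\mathbb E\phi\le0$. Changing one record changes $\phi$ by at most $2\epsilon$. The moment-generating form of McDiarmid's (1989) inequality therefore gives $\mathbb Ee^{s\phi}\le e^{s^2v/2}$ for $s\ge0$, where $v=\epsilon^2n$.

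Take $k=2v+\sqrt{2v\log(1/\beta)}$ and $s=k/v>1$. Then

$$\mathbb E\big[e^\phi\mathbf 1[\phi>k]\big]\le e^{s^2v/2-(s-1)k}=e^{-k(k-2v)/(2v)}\le\beta .$$

Averaging over $y\sim\pi$, the set where $w_y(D)>e^k\pi(y)$ has $J'$-mass at most $\beta$. Hence $J'(E)\le e^k(P^n\times\pi)(E)+\beta$. ∎

## C. Proofs of Propositions 16 and 17

**Proposition 16.** Let $\mathcal D=\{0,\dots,K\}$ and $\mathcal R=\mathcal D^n$. For the first claim, let $P$ put mass $1-s/2$ on zero and spread the rest uniformly, and let $M(D)=D$. The original and redrawn records are both zero with probability at least $1-s$, so $M$ is $(0,0,s)$-RDP. For the second claim, let $P$ be uniform on $\{1,\dots,K\}$. Let $M$ report each record independently with probability $s$, and report zero otherwise. This mechanism is $(0,s)$-DP.

In both cases, the event that $y_i=D_i\ne0$ for some $i$ has probability at least $1-e^{-ns/2}$. For an $\epsilon'$-DP mechanism, replacing record $i$ by zero shows that $y_i=D_i\ne0$ has probability at most $e^{\epsilon'}/K$. A union bound with $K\ge ne^{\epsilon'}/\zeta$ completes the proof. ∎

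**Proposition 17.** Let $m=\lceil e^{\kappa^2n/64}\rceil$ and $\mathcal D=\{-1,1\}^m$. For $j\le m$, let $P_j$ have density $1+\kappa x_j/2$ relative to the uniform distribution. This density lies in $[e^{-\kappa},e^\kappa]$. Let $M$ return the coordinate with the largest empirical mean. By Hoeffding's inequality at threshold $\kappa/4$, under $P_j$ it returns $j$ except with probability $me^{-\kappa^2n/32}\le2e^{-\kappa^2n/64}$. This gives the stated RDP guarantee.

Any $M'$ within distance $1/4$ of $M$ returns $j$ with probability at least $1/2$ under $P_j$. Since $P_j$ is at total variation $\kappa/4$ from uniform, a database from $P_j^n$ can be coupled to a uniform one so that they differ in at most $\kappa n$ records with probability at least $3/4$. On uniform data, an $\epsilon'$-DP mechanism $M'$ therefore returns each $j$ with probability at least $e^{-\epsilon'\kappa n}/4$. Summing over $j$ gives $m\le4e^{\epsilon'\kappa n}$, so

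$$\epsilon'\ge\frac{\kappa}{64}-\frac{\log4}{\kappa n}\ge\frac{\kappa}{100}.\qquad∎$$
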